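\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
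\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Second-order asymptotics for a random switching model and its dual risk model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $d$ coupled M/G/1-queues whose jobs are split by a random switch. For two servers and heavy-tailed jobs, Behme and Strietzel approximated the probability that some stationary workload exceeds its buffer by a one-big-jump term. We determine the error of this approximation. If the integrated tails of the single servers are second-order subexponential, we find its exact asymptotics for every switch, uniformly in the buffers. With finite third moments the result takes an explicit Gaussian form. For regularly varying jobs of index $\alpha\in(1,2)$ we find the limit of the rescaled error for proportional buffers, under a smoothness condition. We also replace the known sufficient condition for the approximation by a necessary and sufficient one. All results are proved in the dual compound Poisson risk model.
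\end{abstract}

\section{Introduction}

A random switch receives jobs from several Poisson streams and divides each job among the servers in random proportions. Every server then forms an M/G/1-queue, and the queues are dependent because they share jobs. The model with two servers and two streams is due to Behme and Strietzel \cite{BS}. In this paper we study the probability that at least one stationary workload exceeds its buffer. By duality it equals the probability $\Psi_\vee(\bu)$ that at least one component of a multivariate Cram\'er--Lundberg process with initial capital $\bu$ is ever ruined.

For one server the picture is classical. Let jobs distributed as $X$ arrive at rate $\lambda$, let $c$ be the work speed, and put $m=c-\lambda\EE[X]>0$. The ruin probability satisfies
\[
\Psi(u)\sim H(u):=\frac{\lambda}{m}\int_u^\infty\PP(X>x)\diff x
\]
if and only if the integrated tail of $X$ is subexponential \cite{EV}. If it is second-order subexponential, then by \cite{OW87,Lin}
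\begin{equation}\label{eq:intro}
\Psi(u)-H(u)\sim\frac{\lambda\EE[X^2]}{m^2}\cdot\lambda\PP(X>u).
\end{equation}
Infinite variance is treated in \cite{OW86}, higher orders in \cite{AHK,BMZ}, and finite horizons in \cite{AK}. Such corrections matter because $\Psi/H$ may approach $1$ very slowly.

In several dimensions, first-order asymptotics were obtained in \cite{HLMS} under regular variation and by Samorodnitsky and Sun \cite{SS} under multivariate subexponentiality; see also \cite{FKPR,Hagele}. The main theorem of Behme and Strietzel \cite[Thm.~3.1]{BS} builds on \cite{SS}. It states that $\Psi_\vee(u\bb)\sim H(u\bb)$ for a fixed direction $\bb$, with $H$ as in \eqref{eq:HG} below. It requires that $H(u\bb)$ is proportional to a subexponential tail, and that a constant $\theta$ is positive, which excludes switches that never split a job. Recent first-order results concern discounted claims \cite{KLP} and ruin of several lines in finite time \cite{DF}. Second-order results exist for bivariate sums with a fixed number of terms \cite{GLW} and for bivariate ruin with light tails \cite{DR}. We know of none for infinite-horizon multivariate ruin with heavy tails.

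Our main result, Theorem~\ref{thm:second}, is the multivariate version of \eqref{eq:intro}. It assumes only that each single server satisfies the hypothesis of \eqref{eq:intro}, and it holds for any dimension, any switch and any way in which the buffers grow. The correction contains a term that is absent in one dimension. This term comes from jobs for which two servers compete to be the one that overflows, and it can change the order of the error. For Pareto jobs with finite variance the relative error is of order $u^{-1}$ for some switches and of order $u^{-1/2}$ for others. Theorem~\ref{thm:infinite} treats regular variation of index $\alpha\in(1,2)$, for proportional buffers and under a smoothness condition. At first order, Theorem~\ref{thm:first} gives a necessary and sufficient condition for $\Psi_\vee\sim H$. It contains \cite[Thm.~3.1]{BS}, and neither hypothesis of that theorem turns out to be necessary.

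Section~\ref{S2} introduces the two models. Sections~\ref{S3} and~\ref{S4} contain the first-order and second-order results, each stated for the risk model and then for the switch. Particular switches are evaluated in Section~\ref{S5}, and the proofs are given in Section~\ref{S6}.

\section{The switch and its dual}\label{S2}

\subsection{The switching model with $d$ servers}

There are $d$ servers with speeds $c_1,\dots,c_d>0$ and $J$ independent Poisson streams with rates $\lambda_1,\dots,\lambda_J>0$. The job sizes in stream $j$ are i.i.d.\ copies of $X_j>0$, with cdf $F_j$ and finite mean. The switch is a random $d\times J$ matrix $\bA$ whose columns $\bA_j$ are probability vectors. It is drawn independently at each arrival, and server $i$ receives the fraction $A_{ij}$ of a job from stream $j$. The input is thus a compound Poisson process with L\'evy measure
\begin{equation}\label{eq:nu}
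\nu=\sum_{j=1}^J\lambda_j\,\PP(X_j\bA_j\in\cdot\,).
\end{equation}
We always assume that $\nu$ has unbounded support and that
\begin{equation}\label{eq:net}
\nu(y_i>0)>0,\qquad m_i:=c_i-\int y_i\,\nu(\mathrm d\by)>0,\qquad i=1,\dots,d.
\end{equation}
For buffers $\bu=(u_1,\dots,u_d)$, let $\Upsilon_i(u_i)$ be the stationary probability that workload $i$ exceeds $u_i$, and $\Upsilon_\vee(\bu)$ the probability that this happens for some $i$.

\subsection{The dual risk model}

Let $\eta$ be a Poisson process of points $(t,\by)$ on $(0,\infty)\times\RR^d_{\ge0}$ with intensity $\mathrm dt\,\nu(\mathrm d\by)$, and set
\[
\bR(t):=\sum_{(r,\by)\in\eta,\ r\le t}\by-t\bc,\qquad W_i:=\sup_{t\ge0}R_i(t).
\]
The ruin probabilities are $\Psi_i(x):=\PP(W_i>x)$, $x\in\RR$, and $\Psi_\vee(\bu):=\PP(W_i>u_i\text{ for some }i)$. The vector $(W_1,\dots,W_d)$ has the law of the stationary workloads (see \cite{BBRW} and \cite[Lem.~2.1]{BS}), so
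\begin{equation}\label{eq:dual}
\Upsilon_i=\Psi_i,\qquad\Upsilon_\vee=\Psi_\vee.
\end{equation}
Our results in the risk context hold for every finite measure $\nu$ on $\RR^d_{\ge0}$ with unbounded support that satisfies \eqref{eq:net}. The form \eqref{eq:nu} is not needed there.

For a claim $\by$ put $s_i:=(y_i-u_i)/m_i$, $\bs:=(s_1,\dots,s_d)$ and $s:=\max_is_i$. If the process otherwise followed its mean, this claim would cause ruin exactly when it arrives before time $s$. Define
\begin{equation}\label{eq:HG}
H(\bu):=\int s^+\diff\nu,\quad G(\bu):=\nu(s>0),\quad H_i(u_i):=\int s_i^+\diff\nu,\quad G_i(u_i):=\nu(s_i>0).
\end{equation}
Since $H(\bu)=\int_0^\infty\nu(s>t)\diff t$, the substitution $v=t\sum_j\lambda_j$ shows that $H(u\bb)$ is the approximation $\int_0^\infty g(u,v)\diff v$ of \cite[Thm.~3.1]{BS}. Clearly $\max_iH_i\le H\le\sum_iH_i$, and likewise for $G$. The integrated tail distribution of component $i$ is $F_I^i:=1-H_i/H_i(0)$.

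\subsection{Further notation}

We write $\bu\to\infty$ for $\min_iu_i\to\infty$, with no relation imposed between the coordinates, and we often omit the arguments $\bu$ and $u_i$. The Euclidean norm is $|\cdot|$, the $L^1$-norm is $\|\cdot\|$, $\one=(1,\dots,1)$, and $\phi(\bz):=\max_iz_i$. The letter $C$ denotes a positive constant that may change from line to line and does not depend on the size of the buffers. We write $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$.

As usual $\overline K=1-K$, and $\cS$ is the class of subexponential distributions. A distribution $K$ on $(0,\infty)$ with density $k$ and finite mean $\mu_K$ is \emph{second-order subexponential}, written $K\in\cS_2$, if as $x\to\infty$
\[
k(x+y)\sim k(x)\ \text{ for all }y,\qquad k*k(x)\sim2k(x),\qquad\overline{K^{*2}}(x)-2\overline K(x)\sim2\mu_Kk(x);
\]
see \cite{OW87,Lin}. Standard facts on $\cS$ and on regular variation can be found in \cite{FKZ} and \cite{BGT}.

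\section{The first-order term}\label{S3}

\subsection{Results in the risk context}

The value of $H$ depends on the joint law of the claims. Whether the approximation is valid depends only on the marginal laws.

\begin{theorem}\label{thm:first}
Along any sequence $\bu\to\infty$ we have $\liminf\Psi_\vee(\bu)/H(\bu)\ge1$, and
\begin{equation}\label{eq:iff}
\Psi_\vee(\bu)\sim H(\bu)\qquad\text{if and only if}\qquad\sum_{i=1}^d\Psi_i(u_i)\sim\sum_{i=1}^dH_i(u_i).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:first}
\textup{(a)} The relation $\Psi_\vee(\bu)\sim H(\bu)$ holds along all sequences $\bu\to\infty$ if and only if $F_I^1,\dots,F_I^d\in\cS$.

\textup{(b)} Let $\bb\in(0,\infty)^d$. If $\min\{1,H(u\bb)\}$ is a subexponential tail, then $\Psi_\vee(u\bb)\sim H(u\bb)$ as $u\to\infty$.
\end{corollary}

\subsection{Results in the switch context}

By \eqref{eq:dual} both statements hold for $\Upsilon_\vee$ and $\Upsilon_i$, with
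\[
H(\bu)=\sum_{j=1}^J\lambda_j\,\EE\Big[\max_i\frac{(A_{ij}X_j-u_i)^+}{m_i}\Big].
\]
Corollary~\ref{cor:first}(b) recovers \cite[Thm.~3.1]{BS} without the hypothesis $\theta>0$. Proposition~\ref{prop:counter} gives a switch that is covered by (a) but not by (b).

\section{The second-order term}\label{S4}

\subsection{The finite variance case}

\subsubsection{Results in the risk context}

If $F_I^1,\dots,F_I^d\in\cS_2$, then $\nu$ has finite second moments. Set
\[
\Sigma_{ik}:=\frac1{m_im_k}\int y_iy_k\,\nu(\mathrm d\by),
\]
and let $\bxi$ be a centred Gaussian vector with covariance matrix $\Sigma$, which may be singular. With $\sup\emptyset=0$, define the last passage time
\[
\sigma(\bz):=\sup\{t\ge0:\ z_i+R_i(t)/m_i>0\text{ for some }i\},\qquad\bz\in\RR^d.
\]
For $\phi(\bz)>0$ put
\[
h(\bz):=\EE[\sigma(\bz)]-\phi(\bz),\qquad
\widehat h(\bz):=\EE\Big[\max_i\big\{z_i+\Sigma_{ii}+\sqrt{\phi(\bz)}\,\xi_i\big\}\Big]-\phi(\bz).
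\]

\begin{theorem}\label{thm:second}
Assume $F_I^1,\dots,F_I^d\in\cS_2$ and let $\bu\to\infty$.

\textup{(a)} We have
\begin{equation}\label{eq:second}
\Psi_\vee(\bu)-H(\bu)\sim\int_{\{s>0\}}h(\bs)\diff\nu,
\end{equation}
and
\begin{equation}\label{eq:rates}
\big(\min_i\Sigma_{ii}+o(1)\big)\,G(\bu)\le\Psi_\vee(\bu)-H(\bu)=O\big(\sqrt{G(\bu)H(\bu)}\big).
\end{equation}

\textup{(b)} If moreover $\int|\by|^3\nu(\mathrm d\by)<\infty$, then
\begin{equation}\label{eq:gauss}
\Psi_\vee(\bu)-H(\bu)\sim\int_{\{s>0\}}\widehat h(\bs)\diff\nu.
\end{equation}
\end{theorem}

\begin{remark}
For $d=1$ we have $h=\widehat h=\Sigma_{11}$, which gives \eqref{eq:intro}. In general $\widehat h(\bs)$ is close to $\Sigma_{ii}$ if $s_i$ is far larger than the other coordinates. If two non-proportional components lead and are within $O(\sqrt s)$ of each other, it is of order $\sqrt s$. In that case the Gaussian fluctuations of the ordinary claims decide which component is ruined. Both orders in \eqref{eq:rates} occur, by Propositions~\ref{prop:density} and~\ref{prop:resonance}.
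\end{remark}

\subsubsection{Results in the switch context}

The hypothesis can be checked on the job sizes alone, whatever the switch.

\begin{corollary}\label{cor:second}
Suppose that each $F_j$ is long-tailed and that $\overline F_j\asymp\ell_j$ on $[0,\infty)$ for a log-convex function $\ell_j$ with
\begin{equation}\label{eq:ell}
\int_0^\infty x\,\frac{\ell_j(x)^2}{\ell_j(2x)}\diff x<\infty.
\end{equation}
Then for every switch satisfying \eqref{eq:net} we have $F_I^1,\dots,F_I^d\in\cS_2$, and \eqref{eq:second} and \eqref{eq:rates} hold for $\Upsilon_\vee$. So does \eqref{eq:gauss} if all $\EE[X_j^3]$ are finite. The assumption on $F_j$ holds for lognormal laws, for Weibull laws with shape in $(0,1)$, and for regularly varying laws with finite variance.
\end{corollary}

\subsection{The infinite variance case}

\subsubsection{Results in the risk context}

Put $V(r):=\nu(\|\by\|>r)$. We now assume that $\nu$ is multivariate regularly varying with index $\alpha\in(1,2)$. That is, $V$ is regularly varying with index $-\alpha$, and $\nu(r\,\cdot)/V(r)$ converges vaguely on $\RR_{\ge0}^d\setminus\{\mathbf 0\}$ to a measure $\mu$. We also need the smoothness condition
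\begin{equation}\label{eq:AC}
\nu(r<y_i\le r+\delta)+\nu\Big(\|\by\|>r,\ a<\frac{y_i}{m_i}-\frac{y_k}{m_k}\le a+\delta\Big)\le C\delta\,\frac{V(r)}r
\end{equation}
for all $r\ge1$, $\delta>0$, $a\in\RR$ and $i\ne k$. For $d=1$ the second term is omitted. For $\bx\in(0,\infty)^d$ define
\begin{align*}
H_\mu(\bx)&:=\int\max_i\frac{(y_i-x_i)^+}{m_i}\,\mu(\mathrm d\by),\\
Q_\mu(\bx)&:=\int\big(H_\mu(\bx-\by)\ind_{\{\by<\bx\}}-H_\mu(\bx)+\by\cdot\nabla H_\mu(\bx)\big)\,\mu(\mathrm d\by),
\end{align*}
where inequalities between vectors are read coordinatewise.

\begin{theorem}\label{thm:infinite}
Let $\nu$ be multivariate regularly varying with index $\alpha\in(1,2)$ and assume \eqref{eq:AC}. Then $H_\mu$ is continuously differentiable, and for every $\bb\in(0,\infty)^d$
\begin{equation}\label{eq:infinite}
\lim_{u\to\infty}\frac{\Psi_\vee(u\bb)-H(u\bb)}{(uV(u))^2}=\int_0^\infty Q_\mu(\bb+t\mathbf m)\diff t,
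\end{equation}
where all integrals converge absolutely.
\end{theorem}

The limit can be zero, as it is for $d=1$ and $\alpha=3/2$; cf.\ \cite{OW86}. The boundary case of index $2$ with infinite variance is not treated here.

\subsubsection{Results in the switch context}

\begin{corollary}\label{cor:infinite}
Let $V=\sum_j\lambda_j\overline F_j$ be regularly varying with index $-\alpha$, where $\alpha\in(1,2)$, and let $\lambda_j\overline F_j/V\to\pi_j$ for each $j$. Suppose that each $F_j$ has a density on $(1,\infty)$ bounded by $CV(x)/x$. Suppose also that for $i\neq k$ the law of $A_{ij}/m_i-A_{kj}/m_k$ has a bounded, possibly vanishing, density near $0$. Then \eqref{eq:infinite} holds for $\Upsilon_\vee$, with
\[
\mu=\sum_j\pi_j\int_0^\infty\PP(r\bA_j\in\cdot\,)\,\alpha r^{-\alpha-1}\diff r.
\]
\end{corollary}

This covers the Bernoulli, deterministic and Beta switches with Pareto jobs that are simulated in \cite[Sec.~5]{BS}.

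\section{Examples}\label{S5}

Throughout this section $d=2$ and $\bu=u\bb$, where $\bb\in(0,1)^2$ and $b_1+b_2=1$. We write
\[
M:=m_1+m_2,\qquad a_0:=m_1/M,\qquad\gamma:=(\Sigma_{11}+\Sigma_{22}-2\Sigma_{12})^{1/2}.
\]

\subsection{Switches with a density}

For switches such as the Beta switch the error is of order $G$. It is explicit even without third moments.

\begin{proposition}\label{prop:density}
Assume $F_I^1,F_I^2\in\cS_2$, and let each $A_{1j}$ have a density $q_j$ that is continuous on $(0,1)$. Then as $u\to\infty$
\begin{align*}
\Upsilon_\vee(u\bb)-H(u\bb)\sim{}&\Sigma_{11}\,\nu(s_1>s_2^+)+\Sigma_{22}\,\nu(s_2>s_1^+)\\
&+\frac{\gamma^2m_1m_2}{2M^2}\sum_j\lambda_j\,\EE\Big[\Big(1-\frac u{X_j}\Big)q_j\Big(a_0+(b_1-a_0)\frac u{X_j}\Big);\,X_j>u\Big].
\end{align*}
\end{proposition}

\subsection{Switches with an atom}

The error can be much larger if the buffer and some of the jobs are both divided in proportion to the net speeds $m_i$.

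\begin{proposition}\label{prop:resonance}
Let all $F_j$ equal a regularly varying law $F$ with index $\alpha>2$. Assume $b_1=a_0$, $\gamma>0$ and $\Lambda:=\sum_j\lambda_j\PP(A_{1j}=a_0)>0$. Then as $u\to\infty$
\[
\Upsilon_\vee(u\bb)-H(u\bb)\sim\frac{\Lambda\gamma\,\Gamma(\alpha-\frac12)}{\sqrt{8M}\,\Gamma(\alpha)}\,\sqrt u\,\overline F(u)\asymp\sqrt{G(u\bb)H(u\bb)}.
\]
\end{proposition}

A deterministic switch with $A_{11}=a_0\ne A_{12}$ has $\gamma>0$ and $\Lambda>0$.

\begin{example}\label{ex:weibull}
Consider the deterministic switch with Weibull jobs of \cite[Sec.~5.2]{BS}. Here $\overline F_1(x)=e^{-(2x)^{1/3}}$, $\overline F_2(x)=e^{-(x/2)^{1/2}}$, $\lambda_1=\lambda_2=1$, $\bc=(5,8)$, $A_{11}=0.4$, $A_{12}=0.7$ and $b_1=0.8$. With $w=(2u/3)^{1/3}$,
\[
\Upsilon_\vee(u\bb)=\big(0.18w^2+0.36w+0.36+2.9376+o(1)\big)e^{-w}.
\]
The first three terms form the approximation given in \cite{BS}, and $2.9376=\Sigma_{22}$ is the correction.
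\end{example}

\subsection{A switch without multivariate subexponentiality}

Mixtures of subexponential laws need not be subexponential \cite{Leslie}. The same phenomenon occurs for integrated tails, and it separates the two parts of Corollary~\ref{cor:first}.

\begin{proposition}\label{prop:counter}
There is a switch that splits some jobs and has $F_I^1,F_I^2\in\cS$, so that $\Upsilon_\vee\sim H$, while $\min\{1,H(u/2,u/2)\}$ is not a subexponential tail.
\end{proposition}

\section{Proofs}\label{S6}

When proving statements in the risk context we divide coordinate $i$ by $m_i$, and so assume $m_i=1$. This leaves $\bs$, $\Sigma$, $\sigma$ and all probabilities unchanged. The process $\bZ(t):=\bR(t)+t\one$ is then a centred L\'evy process.

Let $\tau_i:=\inf\{t:R_i(t)>u_i\}$, $\tau:=\min_i\tau_i$, and $\sigma_i(x):=\sup\{t\ge0:x+R_i(t)>0\}$. Then $\sigma(\bz)=\max_i\sigma_i(z_i)$. Last passage times enter through the following observation.
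\begin{equation}\label{eq:key}
\text{After adding $(t,\by)$ to $\eta$, $R_i$ exceeds $u_i$ at some time $\ge t$}\iff t<\sigma_i(s_i).
\end{equation}
We combine it with the Mecke formula \cite[Thm.~4.1]{LP}, which states that for $f\geq 0$
\[
\EE\sum_{p\in\eta}f(p,\eta-\delta_p)=\iint\EE f((t,\by),\eta)\diff t\,\nu(\mathrm d\by).
\]

We also use some classical univariate facts; cf.\ \cite{AA}. By the Pollaczek--Khinchine formula, $W_i$ is the sum of a geometric number, with mean $H_i(0)$, of i.i.d.\ variables with law $F_I^i$. In particular $1-\Psi_i(0)=1/c_i$ and $\EE W_i=\Sigma_{ii}/2$. For $x\geq 0$ the hitting time $T_i(x)$ of $-x$ is a subordinator in $x$ with mean $x$, and $\sigma_i(x)-T_i(x)$ is distributed as $\sigma_i(0)$. The process $R_i$ passes a level $x\in\RR$ downwards with probability $\Psi_i(x)$. It does so at speed $c_i$, and each passage is the last with probability $1/c_i$. Hence
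\begin{equation}\label{eq:occ}
\int_0^\infty\PP(R_i(t)\in\mathrm dx)\diff t=\Psi_i(x)\diff x.
\end{equation}

\subsection{Proofs for Section \ref{S3}}

As in univariate arguments such as \cite{Zachary}, we compare ruin with the event that a big claim occurs.

\begin{proof}[Proof of Theorem~\ref{thm:first}]
\emph{Step 1.} Put $\beta:=\min_i\EE[\sigma_i(0)\wedge1]>0$. We show that
\begin{equation}\label{eq:lower}
\Psi_\vee\ge H+\beta G-o(H+G).
\end{equation}
Fix $L>0$. The set $B=\{(t,\by):s>0,\ t\le L(1+s)\}$ has intensity $L(G+H)\to0$. Consider ruin on the event $\eta(B)=1$. By \eqref{eq:key} and the Mecke formula,
\[
\Psi_\vee\ge\int_{\{s>0\}}\EE\big[\sigma(\bs)\wedge L(1+s);\ \eta(B)=0\big]\diff\nu.
\]
Choose $i$ with $s_i=s$. Then $\sigma(\bs)\ge U:=T_i(s)+\big((\sigma_i(s)-T_i(s))\wedge1\big)$, and $\EE U\ge s+\beta$. The variables $U/(1+s)$ are uniformly integrable, because $T_i(n)/n$ is an average of integrable i.i.d.\ variables. Given $\varepsilon>0$, we can therefore choose $L$ such that the integrand is at least
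\[
s+\beta-\big(\varepsilon+L\,\PP(\eta(B)>0)\big)(1+s).
\]
This proves \eqref{eq:lower} and the first assertion.

The bound \eqref{eq:lower} also applies to each single component. So either relation in \eqref{eq:iff} forces $G=o(H)$, which we assume from now on.

\emph{Step 2.} Let $D_i=\{W_i>u_i\}$ and $D=\bigcup_iD_i$. Let $E_i$ be the event that $\eta$ has a point with $t<s_i$, and put $E=\bigcup_iE_i$. The number $N$ of points with $t<s$ is Poisson with mean $H$. Thus $\PP(N\ge2)\le H^2$ and $\PP(E)=H+O(H^2)$, and similarly $\PP(E_i)=H_i+O(H^2)$.

Suppose that $N=0$ and that $D_i$ fails, and add a point $(t,\by)$ with $t<s$. Then $D_i$ occurs if and only if $t<\sigma_i(s_i)$, and $E_i$ occurs if and only if $t<s_i^+$. The Mecke formula gives
\[
\PP\big(E\cap(D_i\triangle E_i)\big)\le H^2+H\Psi_i+\int_{\{s>0\}}e_i(s)\diff\nu,
\qquad e_i(x):=\EE\Big[x\wedge\sup_{a\le x}|\sigma_i(a)-a^+|\Big].
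\]
The function $\sigma_i$ is nondecreasing and $\sigma_i(a)/a\to1$ a.s. Hence $e_i(x)=o(x)$ by dominated convergence. For every $\varepsilon>0$ the last integral is thus at most $\varepsilon H+C_\varepsilon G$, and the whole right-hand side is $o(H)$.

It follows that $\PP(D_i\cap E)=H_i+o(H)$. Since $E\setminus D\subset\bigcup_i(E_i\setminus D_i)$, also $\PP(D\cap E)=H+o(H)$. Therefore
\[
\Psi_i-H_i=\PP(D_i\setminus E)+o(H),\qquad\Psi_\vee-H=\PP\Big(\bigcup_i(D_i\setminus E)\Big)+o(H).
\]
As $\sum_iH_i\asymp H$, each relation in \eqref{eq:iff} says that $\PP(D_i\setminus E)=o(H)$ for all $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
(a) By \cite{EV}, $\Psi_i\sim H_i$ if and only if $F_I^i\in\cS$. Sufficiency thus follows from \eqref{eq:iff}. For necessity let the coordinates $u_k$, $k\ne i$, grow so fast that $\Psi_\vee-\Psi_i$ and $H-H_i$ are $o(\Psi_i)$. Then $\Psi_i\sim H_i$.

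(b) Write $B(u)=H(u\bb)$. This function is long-tailed, so $G(u\bb)\le C(B(u-1)-B(u))=o(B(u))$. Fix $i$. The variable $W_i/b_i$ is a geometric sum of variables with tail
\[
\overline K(u)=H_i(b_iu)/H_i(0)\le\min\{1,CB(u)\}=:\overline K_0(u),
\]
and $K_0\in\cS$. The bound on $G$ gives $\overline K(u-a)=\overline K(u)+o(B(u))$ for each $a>0$.

If $n$ summands add up to more than $u$, then one of them exceeds $u-na$, or else two exceed $a$ and the sum exceeds $u$. The latter event is increasing, so its probability does not decrease when $K$ is replaced by $K_0$. Under $K_0$, the probability that the sum exceeds $u$ while no summand does is $o(\overline K_0(u))$. Hence
\[
\overline{K^{*n}}(u)\le n\overline K(u-na)+\big(n^2\overline K_0(a)+o(1)\big)\overline K_0(u).
\]
Letting $a\to\infty$ shows that $(\overline{K^{*n}}-n\overline K)^+=o(B)$. Kesten's bound for $K_0$ lets us sum against the geometric weights, so $(\Psi_i-H_i)^+=o(H)$. Together with \eqref{eq:lower} for the single components, this verifies the right-hand side of \eqref{eq:iff}.
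\end{proof}

\subsection{Proofs for the finite variance case}

In this subsection $\nu$ has finite second moments. Let $W_i'$ be a copy of $W_i$ independent of $\bR$. Since $\PP(\sigma_i(x)>t)=\PP(x+R_i(t)+W_i'>0)$, \eqref{eq:occ} yields
\begin{equation}\label{eq:sigmabar}
\bar\sigma_i(x):=\EE\sigma_i(x)=\EE(x+W_i+W_i')^+.
\end{equation}
This function is nondecreasing and $1$-Lipschitz. It tends to $0$ at $-\infty$ and equals $x+\Sigma_{ii}$ for $x\ge0$. For $\bar\sigma(\bz):=\EE\sigma(\bz)$ we have
\begin{equation}\label{eq:maxsum}
\max_i\bar\sigma_i(z_i)\le\bar\sigma(\bz)\le\sum_i\bar\sigma_i(z_i).
\end{equation}

\begin{lemma}\label{lem:decomp}
Let $\zeta$ be the arrival time of the first claim with $s>0$. As $\bu\to\infty$,
\[
\Psi_\vee=\PP(\tau<\zeta)+H+\int_{\{s>0\}}h(\bs)\diff\nu+O(H\Psi_\vee)+o(G).
\]
\end{lemma}

\begin{proof}
Apply the Mecke formula to the claim arriving at $\zeta$. By \eqref{eq:key} this gives the exact identity
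\[
\PP(\zeta\le\tau<\infty)=\int_{\{s>0\}}\EE[\sigma(\bs)\wedge\tau\wedge\zeta]\diff\nu.
\]
As $\EE\sigma(\bs)=s+h(\bs)$, it remains to bound the integrals of $\EE(\sigma(\bs)-\tau)^+$ and $\EE(\sigma(\bs)-\zeta)^+$.

By the strong Markov property and \eqref{eq:maxsum},
\[
\EE(\sigma(\bs)-\tau)^+=\EE[\bar\sigma(\bs+\bR(\tau));\tau<\infty]\le d\,s\,\Psi_\vee+\sum_i\EE[W_i+\Sigma_{ii};\tau<\infty].
\]
The last sum tends to $0$, so the integral is $O(H\Psi_\vee)+o(G)$.

The time $\zeta$ is exponential with rate $G$. The claim $\mathbf Y$ arriving at $\zeta$ is independent of $\zeta$ and has law $\nu(\,\cdot\,;s>0)/G$. The variable $W_i^\circ:=\sup_t(R_i(t)+t/2)$ has finite mean by the Pollaczek--Khinchine formula, and $R_i(\zeta)\le W_i^\circ-\zeta/2+Y_i$. Using $\bar\sigma_i(a+b)\le\bar\sigma_i(a)+b^+$ we obtain
\[
\EE(\sigma(\bs)-\zeta)^+=\EE\bar\sigma(\bs+\bR(\zeta))\le\sum_i\Big(\EE\bar\sigma_i(W_i^\circ-\zeta/4)+\EE(s+Y_i-\zeta/4)^+\Big).
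\]
The first expectation does not depend on $\by$. It tends to $0$ by dominated convergence, because $\zeta\to\infty$ in probability. The density of $\zeta$ is at most $G$, so the second expectation is at most
\[
2G\,\EE(s+Y_i)^2\le4Gs^2+4\kappa,\qquad\text{where }\kappa:=\int_{\{s>0\}}|\by|^2\diff\nu\to0.
\]
The integral of this bound over $\{s>0\}$ is at most $8G\kappa=o(G)$.
\end{proof}

We next study $h$. In the following two lemmas $\bz\in\RR^d$ satisfies $s:=\phi(\bz)>0$, and $I$ is an index with $z_I=s$. Let $\gap(\bz)$ be the difference between the largest and second largest coordinates of $\bz$, with $\gap=\infty$ if $d=1$. Put
\[
s_\pm:=(s\pm s^{7/10})^+,\qquad f_\bz(t):=\EE\phi(\bz+\bZ(t))-s.
\]

\begin{lemma}\label{lem:h}
We have $\min_i\Sigma_{ii}\le h(\bz)\le C(1+\sqrt s)$. Moreover $h=h_1+h_2$, where
\begin{enumerate}
\item[\textup{(i)}] $f_\bz(s_-)-Cs^{-1/20}\le h_1(\bz)\le f_\bz(s_+)+Cs^{-1/20}$ for $s\ge1$;
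\item[\textup{(ii)}] $0\le h_2\le\tr\Sigma$, and $h_2(\bz)-\Sigma_{II}\to0$ if $s\to\infty$ and $\gap(\bz)/\sqrt s\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound on $h$ follows from \eqref{eq:maxsum}. Let $T:=\inf\{t:\phi(\bz+\bR(t))\le0\}$. Then $T\le\sigma(\bz)$, so $\EE T\le C(1+s)$. By the strong Markov property $h=h_1+h_2$ with
\[
h_1(\bz):=\EE T-s,\qquad h_2(\bz):=\EE\bar\sigma(\bz+\bR(T)).
\]
There are no downward jumps, so $\phi(\bz+\bR(T))=0$, that is, $T=\phi(\bz+\bZ(T))$. Wald's identity gives
\begin{equation}\label{eq:wald}
\EE(T-s)^2\le\EE|\bZ(T)|^2=\tr\Sigma\cdot\EE T\le C(1+s).
\end{equation}
Thus $|h_1|\le C(1+\sqrt s)$, while $0\le h_2\le\tr\Sigma$ by \eqref{eq:maxsum}.

Let $s\to\infty$ and $\gap(\bz)/\sqrt s\to\infty$. By \eqref{eq:wald}, coordinate $I$ of $\bz+\bR(T)$ equals $0$ with probability tending to one, and all other coordinates tend to $-\infty$ in probability. Now (ii) follows from \eqref{eq:sigmabar} and \eqref{eq:maxsum}.

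Since $\phi$ is convex, optional sampling shows that $\EE\phi(\bz+\bZ(\rho))$ is nondecreasing in the integrable stopping time $\rho$. Hence
\[
\EE T\le\EE\phi(\bz+\bZ(T\vee s_+))\le s+f_\bz(s_+)+\EE|\bZ(T\vee s_+)-\bZ(s_+)|.
\]
By Cauchy--Schwarz, Wald's identity and \eqref{eq:wald}, the last term is at most
\[
\big(\PP(T>s_+)\cdot\tr\Sigma\cdot\EE(T-s_+)^+\big)^{1/2}\le C\big(s^{-2/5}s^{3/10}\big)^{1/2}=Cs^{-1/20}.
\]
The lower bound in (i) follows in the same way from the stopping time $T\wedge s_-$.
\end{proof}

The next proof uses Lindeberg's interpolation method. We need an error that tends to zero, and we obtain it by keeping track of the distance to the kinks of $\phi$.

\begin{lemma}\label{lem:gauss}
If $\int|\by|^3\nu(\mathrm d\by)<\infty$, then $h(\bz)/\widehat h(\bz)\to1$ as $s\to\infty$, uniformly in $\bz$.
\end{lemma}

\begin{proof}
If $\xi_i-\xi_k$ has variance zero, then $R_i=R_k$ and $\Sigma_{ii}=\Sigma_{kk}$. Both functions then depend on $z_i,z_k$ only through $z_i\vee z_k$, and we merge the two coordinates. As $h=\widehat h$ for $d=1$, we may assume that $d\geq2$ and that all these variances are positive.

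Put $\phi_r(\bx):=\EE\phi(\bx+\sqrt r\bxi)$ and $\widehat f_\bz(t):=\phi_t(\bz)-s$. By passing to subsequences, it suffices to treat sequences with $s\to\infty$ along which $\gap(\bz)/\sqrt s$ is bounded or tends to infinity.

\emph{Case 1: $\gap(\bz)/\sqrt s$ is bounded.} Let $k$ be the index of the second largest coordinate. Then $\widehat f_\bz(s)\ge\EE(\sqrt s(\xi_k-\xi_I)-\gap(\bz))^+\ge\sqrt s/C$. By the central limit theorem and the boundedness of second moments, $\bZ(s_\pm)/\sqrt s\to\bxi$ in the Wasserstein distance of order one. As $\phi$ is Lipschitz, $f_\bz(s_\pm)=\widehat f_\bz(s)+o(\sqrt s)$. The claim follows from Lemma~\ref{lem:h} and $\widehat h(\bz)=\widehat f_\bz(s)+O(1)$.

\emph{Case 2: $\gap(\bz)/\sqrt s\to\infty$.} The maxima defining $\widehat h(\bz)$ and $\widehat f_\bz(s)$ differ by a bounded amount, which equals $\Sigma_{II}$ with probability tending to one. So $\widehat h(\bz)=\widehat f_\bz(s)+\Sigma_{II}+o(1)$. By Lemma~\ref{lem:h} it suffices to prove, for $t=s_\pm$,
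\begin{equation}\label{eq:two}
1+\widehat f_\bz(t)\sim1+\widehat f_\bz(s)\qquad\text{and}\qquad f_\bz(t)-\widehat f_\bz(t)\to0.
\end{equation}
Write $\bxi=\Sigma^{1/2}\bN$ with $\bN$ standard normal. For $\bx$ with largest coordinate $x_i$ let $g_\bx(\bw):=\phi(\bx+\bw)-x_i-w_i$. Then
\begin{equation}\label{eq:g}
0\le g_\bx(\bw)\le(2|\bw|-\gap(\bx))^+.
\end{equation}
We have $\widehat f_\bz(r)=\EE g_\bz(\sqrt r\bxi)$. Differentiating the Gaussian density and applying Cauchy--Schwarz gives
\[
|\widehat f_\bz'(r)|=\frac1{2r}\big|\EE[g_\bz(\sqrt r\bxi)(|\bN|^2-d)]\big|\le Cr^{-3/4}\,\widehat f_\bz(r)^{1/2}.
\]
So $(1+\widehat f_\bz)^{1/2}$ changes by $O(s^{7/10-3/4})=o(1)$ between $s$ and $s_\pm$. This is the first part of \eqref{eq:two}.

For the second part, note that $\nu$-almost every $\by$ lies in the range of $\Sigma$. Thus $\by=\Sigma^{1/2}\widetilde\by$ with $|\widetilde\by|\le C|\by|$, and $\phi_r$ is smooth in these directions. The affine part of $\phi$ has no third derivative. So differentiating the Gaussian density and using \eqref{eq:g} yields
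\begin{equation}\label{eq:third}
|\partial_\by^3\phi_r(\bx)|\le\frac{C|\by|^3}{r^{3/2}}\,\EE\big[g_\bx(\sqrt r\bxi)(1+|\bN|)^3\big]\le\frac{C|\by|^3}re^{-\gap(\bx)/\sqrt r}.
\end{equation}
Similarly $0\le\phi_1(\bx)-\phi(\bx)\le Ce^{-\gap(\bx)}$.

By the Kolmogorov--Rogozin inequality \cite[Ch.~III]{Petrov}, for $i\neq k$ the variable $Z_i(v)-Z_k(v)$ falls into any given unit interval with probability at most $C(1+v)^{-1/2}$. Hence for $r\ge1$
\begin{equation}\label{eq:conc}
\sup_\bx\EE e^{-\gap(\bx+\bZ(v))/\sqrt r}\le\min\big\{1,C\sqrt{r/(1+v)}\big\}.
\end{equation}
In particular $\EE\phi_1(\bz+\bZ(t))-\EE\phi(\bz+\bZ(t))=O(t^{-1/2})$. The Lipschitz property also gives $\phi_{1+t}(\bz)-\phi_t(\bz)=O(t^{-1/2})$.

Now differentiate $v\mapsto\EE\phi_{1+t-v}(\bz+\bZ(v))$ on $[0,t]$. The generator of $\bZ$ maps $\varphi$ to $\int(\varphi(\cdot+\by)-\varphi-\partial_\by\varphi)\diff\nu$, and $\partial_r\phi_r=\frac12\int\partial_\by^2\phi_r\diff\nu$. Substitute $v=t(1-\varrho)$ and write $r=1+t\varrho$. Taylor's formula and \eqref{eq:third} give
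\[
|\EE\phi_1(\bz+\bZ(t))-\phi_{1+t}(\bz)|\le C\int|\by|^3\int_0^1\!\!\int_0^1\frac tr\,\EE e^{-\gap(\bz+\bZ(v)+a\by)/\sqrt r}\diff\varrho\diff a\,\nu(\mathrm d\by).
\]
The expectation is at most $C\sqrt{r/t}$, as \eqref{eq:conc} shows separately for $v\ge t/2$ and $v<t/2$. So the inner integrand is at most $C\varrho^{-1/2}$. For fixed $\by$, $a$ and $\varrho$ it tends to $0$, because $t/r\le1/\varrho$ and $\gap(\bz)/\sqrt t\to\infty$. Dominated convergence completes the proof of \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We use the following result of \cite{OW87,Lin}. If $K\in\cS_2$ has density $k$, and $N$ is an independent count whose generating function is analytic at $1$, then
\[
\EE\big[\overline{K^{*N}}(x)\big]-\EE[N]\,\overline K(x)\sim\mu_K\,\EE[N(N-1)]\,k(x).
\]
Applied to the Pollaczek--Khinchine formula it gives
\begin{equation}\label{eq:uni}
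\Psi_i-H_i\sim\Sigma_{ii}G_i.
\end{equation}
As $G_i$ is long-tailed, $G_i=o(H_i)$. So $\Psi_\vee\le\sum_i\Psi_i=O(H)$, and by Cauchy--Schwarz
\[
H\Psi_\vee\le CH^2\le CG\int_{\{s>0\}}s^2\diff\nu=o(G).
\]
In the same way $H_i\Psi_i=o(G_i)$.

Let $\zeta_i\ge\zeta$ be the arrival time of the first claim with $s_i>0$. Apply Lemma~\ref{lem:decomp} to component $i$ alone, where $h=\Sigma_{ii}$. Comparison with \eqref{eq:uni} shows that $\PP(\tau_i<\zeta_i)=o(G_i)$. Hence
\[
\PP(\tau<\zeta)\le\sum_i\PP(\tau_i<\zeta_i)=o(G).
\]
Lemma~\ref{lem:decomp} now yields $\Psi_\vee-H=\int_{\{s>0\}}h(\bs)\diff\nu+o(G)$. By Lemma~\ref{lem:h} and Cauchy--Schwarz, the integral lies between $G\min_i\Sigma_{ii}$ and $C(G+\sqrt{GH})$. This proves (a).

For each $L>0$, long-tailedness gives
\begin{equation}\label{eq:long}
\nu(0<s\le L)\le\sum_i\big(G_i(u_i)-G_i(u_i+L)\big)=o(G).
\end{equation}
Both $h(\bs)$ and $\widehat h(\bs)$ are bounded on this set. So (b) follows from (a) and Lemma~\ref{lem:gauss}.
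\end{proof}

For any distribution $K$ on $(0,\infty)$, splitting according to whether a summand is at most $x/2$ gives
\begin{equation}\label{eq:conv}
\overline{K^{*2}}(x)-2\overline K(x)=2\int_0^{x/2}\big(\overline K(x-y)-\overline K(x)\big)K(\mathrm dy)+\big(\overline K(\tfrac x2)-\overline K(x)\big)^2-\overline K(x)^2.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:second}]
The density $k$ of $K=F_I^i$ is a constant multiple of $\sum_j\lambda_j\EE[\overline F_j(x/A_{ij});A_{ij}>0]$. In each nonzero summand, the values $A_{ij}\le\varepsilon$ contribute at most the fraction $\PP(0<A_{ij}\le\varepsilon)/\PP(A_{ij}>\varepsilon)$. Moreover $\overline F_j((x+1)/a)\sim\overline F_j(x/a)$ uniformly in $a\in(\varepsilon,1]$. Hence $k$ is long-tailed.

Further, $k\asymp\ell$, where $\ell(x):=\sum_j\lambda_j\EE[\ell_j(x/A_{ij});A_{ij}>0]$. As a mixture of log-convex functions, $\ell$ is log-convex. Put $\omega(x):=\ell(x)^2/\ell(2x)$. By Cauchy--Schwarz,
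\[
\omega(x)\le\sum_j\lambda_j\,\EE\Big[\frac{\ell_j(x/A_{ij})^2}{\ell_j(2x/A_{ij})};A_{ij}>0\Big].
\]
So \eqref{eq:ell} and $A_{ij}\le1$ imply $\int_0^\infty(1+x)\omega(x)\diff x<\infty$. Since $k$ is nonincreasing, $k\le C\omega$, and $K$ has finite mean.

For $y\le x/2$, log-convexity gives $\ell(x-y)/\ell(x)\le\ell(y)/\ell(2y)$. Thus $k(x-y)k(y)\le Ck(x)\omega(y)$. By dominated convergence $k*k\sim2k$, and the first term on the right of \eqref{eq:conv} is asymptotic to $2\mu_Kk(x)$. The other two terms are $o(k(x))$, since by Cauchy--Schwarz
\[
\big(\overline K(\tfrac x2)-\overline K(x)\big)^2\le C\int_{x/2}^xy\,\omega(y)\diff y\int_{x/2}^x\frac{k(2y)}y\diff y,
\qquad\overline K(x)^2\le2k(x)\int_x^\infty yk(y)\diff y.
\]
Hence $K\in\cS_2$, and Theorem~\ref{thm:second} applies.

For a Weibull law take $\ell_j=\overline F_j$. For a lognormal law, $\log\overline F_j$ is eventually convex, and we continue it to the left by a tangent. Here $\ell_j(x)/\ell_j(2x)$ grows at most polynomially, so \eqref{eq:ell} holds. For a regularly varying law with index $\alpha$ take $\ell_j(x)=\EE e^{-x/X_j}$. This is asymptotic to $\Gamma(1+\alpha)\overline F_j(x)$ by Breiman's lemma, so \eqref{eq:ell} reduces to $\EE X_j^2<\infty$.
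\end{proof}

\subsection{Proofs for the infinite variance case}

Here $\EE\sigma=\infty$, so a different argument is needed. Integrated tails are nearly harmonic for heavy-tailed random walks, which was used for first-order bounds in \cite{BG,DW}. We compute the asymptotics of the defect.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
We keep the function $V$ when normalizing to $m_i=1$. Then \eqref{eq:AC} remains valid for large $r$, with a different constant.

\emph{Step 1: Dynkin's formula.} The function $H$ is convex and Lipschitz. Let $\widetilde H=H$ on $\RR^d_{\ge0}$ and $\widetilde H=1$ elsewhere. With $\partial_\bc$ the right derivative in direction $\bc$, the function
\[
Q(\bx):=\partial_\bc H(\bx)+\int\big(\widetilde H(\bx-\by)-H(\bx)\big)\nu(\mathrm d\by),\qquad\bx\in\RR^d_{\ge0},
\]
is bounded. Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
\EE\widetilde H(\bu-\bR(t\wedge\tau))-H(\bu)=\EE\int_0^{t\wedge\tau}Q(\bu-\bR(r))\diff r.
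\end{equation}
As $t\to\infty$, the left-hand side tends to $\Psi_\vee(\bu)-H(\bu)$.

\emph{Step 2: a bound for $Q$.} Let $v=\min_ix_i$ be large. Ties have measure zero by \eqref{eq:AC}, so
\[
\partial_iH(\bx)=-\nu\big(y_i>x_i,\ y_i-x_i>y_k-x_k\text{ for all }k\ne i\big).
\]
Thus $|\nabla H(\bx)|\le CV(v)$. By \eqref{eq:AC} again, $\nabla H$ has Lipschitz constant at most $CV(v)/v$ on $[v/2,\infty)^d$. Karamata's theorem gives $H(\bx)\le CvV(v)$. From $\one\cdot\nabla H=-G$ and $\bc=\one+\int\by\diff\nu$ we obtain
\begin{equation}\label{eq:Q}
Q(\bx)=\int\big(H(\bx-\by)\ind_{\{\by\le\bx\}}-H(\bx)+\by\cdot\nabla H(\bx)\big)\nu(\mathrm d\by).
\end{equation}
Fix $\varepsilon\in(0,1/2]$. The absolute value of the integrand, integrated over $\{|\by|\le\varepsilon v\}$, gives at most
\begin{equation}\label{eq:small}
C\frac{V(v)}v\int_{\{|\by|\le\varepsilon v\}}|\by|^2\diff\nu\le(C\varepsilon^{2-\alpha}+o(1))\,vV(v)^2.
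\end{equation}
The marginals of $\nu$ have density at most $CV(v)/v$ on $[v/2,\infty)$. So the integral of $H(\bx-\by)$ over $\{0\le\min_i(x_i-y_i)\le\varepsilon v\}$ is at most
\begin{equation}\label{eq:edge}
C\frac{V(v)}v\int_0^{\varepsilon v}H(w\one)\diff w\le(C\varepsilon^{2-\alpha}+o(1))\,vV(v)^2.
\end{equation}
Both estimates use Karamata's theorem and $\alpha<2$.

Take $\varepsilon=1/2$. What remains of the integrand in \eqref{eq:Q} vanishes for $|\by|\le v/2$ and is bounded by $C|\by|V(v)$. Hence $|Q(\bx)|\le CvV(v)^2$. Let $p$ be a bounded, positive, nonincreasing function on $[0,\infty)$ with $p(w)\sim wV(w)^2$. Then
\begin{equation}\label{eq:Qbound}
|Q(\bx)|\le C\sum_ip(x_i),\qquad\bx\in\RR^d_{\ge0}.
\end{equation}

\emph{Step 3: the scaling limit of $Q$.} Put $\nu_u=\nu(u\,\cdot)/V(u)$ and $H^u(\bx)=H(u\bx)/(uV(u))$. Since $\alpha>1$, the function $|\by|$ is uniformly integrable at infinity under the measures $\nu_u$. So $H^u\to H_\mu$ on $(0,\infty)^d$. By Step 2 the gradients $\nabla H^u$ are locally uniformly bounded and Lipschitz. Therefore $H_\mu$ is continuously differentiable, and both $H^u$ and $\nabla H^u$ converge locally uniformly.

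Let $\bx_u\to\bx\in(0,\infty)^d$. Then $Q(u\bx_u)/(uV(u)^2)$ is the integral \eqref{eq:Q} with $H^u,\nu_u,\bx_u$ in place of $H,\nu,\bx$. Remove the two parts estimated in \eqref{eq:small} and \eqref{eq:edge} by means of continuous cut-off functions. The remaining integrands vanish near $\mathbf 0$, are $O(|\by|)$, and converge locally uniformly to a continuous function. Their integrals thus converge to the corresponding integral for $\mu$. The removed parts are $O(\varepsilon^{2-\alpha})$ in the limit, and by Fatou's lemma for vague convergence the same bounds hold for $\mu$. Letting $\varepsilon\to0$ we obtain
\begin{equation}\label{eq:Qlimit}
Q(u\bx_u)/p(u)\to Q_\mu(\bx).
\end{equation}

\emph{Step 4: integration.} Let $\bu=u\bb$. After $\tau_i$ the reserve $u_i-R_i$ restarts below $0$. So by \eqref{eq:occ} and the strong Markov property,
\begin{equation}\label{eq:killed}
\EE\int_0^{\tau_i}p(u_i-R_i(r))\diff r=\int_0^\infty p(w)\big(\Psi_i(u_i-w)-\Psi_i(u_i)\big)\diff w.
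\end{equation}
This is finite because $p$ has index $1-2\alpha<-1$. We may therefore let $t\to\infty$ in \eqref{eq:dynkin}, which gives
\begin{equation}\label{eq:scaled}
\frac{\Psi_\vee(u\bb)-H(u\bb)}{up(u)}=\EE\int_0^\infty\frac{Q(u\bb-\bR(ut))}{p(u)}\ind_{\{ut<\tau\}}\diff t.
\end{equation}
By the law of large numbers and \eqref{eq:Qlimit}, the integrand converges a.e.\ to $Q_\mu(\bb+t\one)$. By \eqref{eq:Qbound} its absolute value is at most
\[
C\sum_i\frac{p(u_i-R_i(ut))}{p(u)}\ind_{\{ut<\tau_i\}},
\]
which converges a.e.\ to $C\sum_i(b_i+t)^{1-2\alpha}$. By generalized dominated convergence, it remains to show that \eqref{eq:killed} is asymptotic to $up(u)\int_{b_i}^\infty w^{1-2\alpha}\diff w$.

The range $w>u_i$ has exactly these asymptotics. The range $u_i/2<w\le u_i$ contributes at most $p(u_i/2)\int_0^{u_i/2}\Psi_i(x)\diff x=o(up(u))$.

For $w\le u_i/2$ we need a local bound. The density of $F_I^i$ is nonincreasing and at most $CV$. By Potter's bounds its $n$-fold convolution at $x$ is at most $CnV(x/n)\le Cn^3V(x)$. Summing against the geometric weights shows that $W_i$ has a density at most $CV$ on $(0,\infty)$. So this range contributes at most
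\[
CV(u)\int_0^{u_i}wp(w)\diff w=o(u^2V(u)^2),
\]
where we used $wp(w)=o(wV(w))$ and Karamata's theorem. Now \eqref{eq:scaled} yields \eqref{eq:infinite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Since $\|\bA_j\|=1$, the form of $\mu$ follows from \eqref{eq:nu}. It remains to check \eqref{eq:AC}. Given $A_{ij}=a>0$, the density of $aX_j$ at $w>1$ is at most $CV(w/a)/w\le CV(w)/w$. This bounds the first term.

For the second term put $B=A_{ij}/m_i-A_{kj}/m_k$, and let $B$ have a bounded density on $(-\varepsilon,\varepsilon)$. On $\{|B|\ge\varepsilon\}$ condition on $B$. Then $X_j$ must exceed $r$ and lie in an interval of length at most $\delta/\varepsilon$. On $\{|B|<\varepsilon\}$ condition on $X_j>r$. Then $B$ must lie in an interval of length at most $\delta/r$. Each case has probability at most $C\delta V(r)/r$.
\end{proof}

\subsection{Proofs for Section \ref{S5}}

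We return to the original units for the jobs, while $\bZ$ still denotes the normalized process. Put $\delta:=s_1-s_2$ and $S_t:=Z_2(t)-Z_1(t)$. Then
\[
f_\bs(t)=k_t(\delta):=\EE(S_t-\delta)^+-(-\delta)^+,
\]
which is nonnegative and nondecreasing in $t$. For $L\ge0$ and $\delta\neq0$,
\begin{equation}\label{eq:k}
\int_{|x|>L}k_t(x)\diff x=\tfrac12\EE\big((|S_t|-L)^+\big)^2,\qquad k_t(\delta)\le\frac{\EE[S_t^2;|S_t|>|\delta|]}{|\delta|}.
\end{equation}
Here $\EE S_t^2=\gamma^2t$, and the variables $S_t^2/t$, $t\ge1$, are uniformly integrable. Together with Lemma~\ref{lem:h} this shows that for each $\varepsilon>0$
\begin{equation}\label{eq:far}
h_1(\bs)\to0\quad\text{and}\quad h(\bs)-\Sigma_{II}\to0\qquad\text{if }s\to\infty\text{ and }|\delta|\ge\varepsilon s.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
A job of size $x$ satisfies $m_1s_1+m_2s_2=x-u$. If $x\le u$ and $s>0$, then $|\delta|\ge s$. By \eqref{eq:long} and \eqref{eq:far}, replacing $h(\bs)$ by $\Sigma_{II}$ for these jobs changes the integral in \eqref{eq:second} by $o(G)$.

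All jobs with $x>u$ have $s>0$, so their total rate is at most $G$. Fix such a job from stream $j$. Then
\[
A_{1j}=a^*+\frac{m_1m_2}{Mx}\,\delta,\qquad a^*:=a_0+(b_1-a_0)\frac ux,\qquad s=\frac{x-u}M+O(|\delta|).
\]
The point $a^*$ stays in a compact subset of $(0,1)$, and $s_+\le Cx$. All estimates below are uniform in $x>u$ as $u\to\infty$.

With probability tending to one, $|\delta|>x^{3/4}$, and then also $s\ge x^{3/4}/C$. Let $\EE_A$ denote expectation over $A_{1j}$. By Lemma~\ref{lem:h},
\[
\EE_A[k_{s_-}(\delta)]-o(1)\le\EE_A[h(\bs)-\Sigma_{II}]\le\EE_A[k_{s_+}(\delta)]+o(1).
\]
The variable $\delta$ has density $\frac{m_1m_2}{Mx}q_j\big(a^*+\frac{m_1m_2}{Mx}\delta\big)$. Fix $\varepsilon>0$ so small that this density is $O(1/x)$ on $|\delta|\le\varepsilon x$.

The range $|\delta|>\varepsilon x$ contributes $o(1)$ by the second formula in \eqref{eq:k}. The range $x^{3/4}<|\delta|\le\varepsilon x$ contributes $o(1)$ by the first. On $|\delta|\le x^{3/4}$ we have $q_j(A_{1j})=q_j(a^*)+o(1)$ and $s_\pm=(x-u)/M+o(x)$. Monotonicity of $k_t$ in $t$ and \eqref{eq:k} then give
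\[
\EE_A[k_{s_\pm}(\delta)]=\frac{m_1m_2}{Mx}\,q_j(a^*)\,\frac{\gamma^2(x-u)}{2M}+o(1).
\]
Integrating over $x>u$ yields the stated expression up to $o(G)$. That expression is at least $G\min_i\Sigma_{ii}$, so the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resonance}]
Corollary~\ref{cor:second} applies, and $G\asymp\overline F(u)$, $H\asymp u\overline F(u)$. As $b_1=a_0$, we have $\delta=X_j(A_{1j}-a_0)M/(m_1m_2)$, while $s\le CX_j$.

By \eqref{eq:far}, jobs with $|A_{1j}-a_0|>\varepsilon$ contribute $O(G)$ to \eqref{eq:second}. By Lemma~\ref{lem:h} and Karamata's theorem, jobs with $0<|A_{1j}-a_0|\le\varepsilon$ contribute at most $C\,\PP(0<|A_{1j}-a_0|\le\varepsilon)\sqrt u\,\overline F(u)$. The probability tends to $0$ with $\varepsilon$.

If $A_{1j}=a_0$, then $\delta=0$ and $s=(X_j-u)/M$. By Lemma~\ref{lem:h} and the central limit theorem, $h(\bs)\sim\gamma\sqrt{s/(2\pi)}$ as $s\to\infty$. The claim follows from
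\[
\EE\sqrt{(X_j-u)^+}=\frac12\int_0^\infty\frac{\overline F(u+t)}{\sqrt t}\diff t\sim\frac{\sqrt\pi\,\Gamma(\alpha-\frac12)}{2\Gamma(\alpha)}\sqrt u\,\overline F(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:weibull}]
The job sizes have means $3$ and $4$, and second moments $180$ and $96$. So $\mathbf m=(1,5)$ and $\Sigma_{22}=(0.36\cdot180+0.09\cdot96)/25=2.9376$. Jobs from stream $2$, and jobs from stream $1$ larger than $2u$, contribute $o(e^{-w})$ both to $H$ and to \eqref{eq:second}. The remaining jobs with $s>0$ come from stream $1$ and have size in $(u/3,2u]$. For them $s_1\le0<s_2$, so $|\delta|\geq s$. By \eqref{eq:long} and \eqref{eq:far}, $\Upsilon_\vee-H\sim\Sigma_{22}e^{-w}$. Finally $H=0.12\int_{u/3}^\infty\overline F_1(x)\diff x+o(e^{-w})$, and the integral equals $\frac32(w^2+2w+2)e^{-w}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
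For $i=1,2$ let stream $i$ go entirely to server $i$. Let a third stream carry jobs of size one, split evenly. For large $x$ we then have $H(x,x)=H_1(x)+H_2(x)$, and $H_i$ is a multiple of $\overline K_i$, where $K_i$ is the integrated tail distribution of $F_i$.

Let $\overline F_2(1)=1$, and for $x\geq 1$ let $-\log\overline F_2$ be continuous and piecewise linear in $\log x$, with slopes alternating between $3/2$ and $5$. Take the pieces so long that $\overline F_2(x)\ge x^{-7/4}$ for arbitrarily large $x$, and $\overline F_2(x_n)\le x_n^{-4}$ along a sequence with $x_1\ge2$ and $x_{n+1}\ge x_n^2$. Then $\overline K_2(x)\asymp x\overline F_2(x)$ for $x\geq1$. So $K_2$ is long-tailed and dominatedly varying, and hence in $\cS$. Moreover $\overline K_2(x_n)=O(x_n^{-3})$. Since $\EE X_2^2=\infty$,
\[
L_n:=1+\int_0^{x_n}y\,K_2(\mathrm dy)\to\infty.
\]
Let $\overline F_1(x)$ be proportional to $(1+x)^{-4}+\sum_nx_n^{-3}L_n^{-1/2}\ind_{\{x<x_n\}}$. Then $\overline F_1(x)=o(x^{-3})$, so $K_1$ has finite mean and $\overline K_1(x)=o(x^{-2})$. By \eqref{eq:conv}, $\overline{K_1^{*2}}(x)-2\overline K_1(x)=o(x^{-3})$. As $\overline K_1(x)\ge(1+x)^{-3}/C$, we get $K_1\in\cS$. Also $\overline K_1(x_n)=O(x_n^{-3})$, while
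\[
\overline{K_1*K_2}(x_n)\ge\int_0^{x_n}\overline K_1(x_n-y)\,K_2(\mathrm dy)\ge C^{-1}x_n^{-3}L_n^{-1/2}(L_n-1).
\]
So no mixture of $K_1$ and $K_2$ with positive weights is subexponential. The claim follows because $\cS$ is closed under asymptotic proportionality of tails.
\end{proof}

\end{document}
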